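\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BB}{\mathcal{B}\mathcal{B}^*}

\title{Depth Compresses Every Matrix:\\ Optimal Approximation by Sparse Factorizations with Fixed Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

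\begin{document}
\maketitle

\begin{abstract}
A product $\mat X^{(1)}\cdots\mat X^{(L)}$ whose supports are prescribed in advance needs $N^2$ weights to represent all $N\times N$ matrices. We show that a vanishing fraction of this number suffices to \emph{approximate} all of them, provided that the product is deep. For every $L\ge2$ and $\varepsilon\le 1/2$, the least number of weights with which one choice of supports approximates every matrix to relative Frobenius error $\varepsilon$ is
\[
\Theta\Big(N^2\min\Big\{1,\frac{\log(1/\varepsilon)}{\log\min(L,N)}\Big\}\Big).
\]
At polynomial depth, fixed supports are therefore as efficient in the worst case as supports chosen for each target. Products of butterfly matrices attain the optimum: at constant error, $\Theta(N/\log^2N)$ of them, of size $8N$, are necessary and sufficient, whereas exact representation requires $\Omega(N/\log N)$. The gain comes from a robust form of identifiability, by which each weight of a deep product carries of the order of $\log L$ bits. The same principle shows that no fixed supports with $o(N\log N)$ weights, at any depth, approximate all butterfly matrices to relative error $1/2$.
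\end{abstract}

\section{Introduction}

A matrix $\mat Z\in\C^{N\times N}$ is cheap to store and to apply when it is close to a product of a few sparse factors. The search for such a product is the problem
\begin{equation}\label{eq:smf}
\inf_{\mat X^{(1)},\dots,\mat X^{(L)}}\|\mat Z-\mat X^{(1)}\cdots\mat X^{(L)}\|_F,\qquad\text{with at most $p$ nonzero entries in all the factors.}
\end{equation}
Following Zheng, Riccietti and Gribonval \cite{ZRG}, we distinguish two versions.
\begin{enumerate}
\item Under \emph{classical sparsity constraints}, the positions of the nonzero entries may depend on $\mat Z$.
\item Under \emph{fixed-support constraints}, these positions are chosen once and for all, and only the values of the entries, called the \emph{weights}, depend on $\mat Z$.
\end{enumerate}
The second version describes a layer that is trained by continuous optimization or wired in hardware. Its main example is the butterfly structure, for which the factors are determined by their product up to scaling \cite{ZRG}. Products of butterfly matrices form the kaleidoscope hierarchy, which was proposed as a general replacement for dense matrices \cite{Dao19,Dao20}.

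How well can fixed supports with $p$ weights approximate an \emph{arbitrary} matrix, and does the number of factors matter? Dimension counting suggests a pessimistic answer. The products lie on a variety of dimension at most $p$, and a linear space of that dimension captures a fraction $p/N^2$ of the energy of a random matrix. One would thus expect sparse factorizations to be useful for structured targets only.

This paper shows that this expectation is wrong by a factor of exactly $\log\min(L,N)$, up to constants (Theorem~\ref{thm:main}). For instance, for all large $N$ there are supports with $N^2/100$ weights that approximate \emph{every} $N\times N$ matrix to relative error $N^{-c}$, where $c>0$ is absolute. With a bounded number of factors and the same budget, the worst-case error stays bounded away from zero as soon as the budget is a small enough fraction of $N^2$. The optimal rate is attained within the kaleidoscope hierarchy (Theorem~\ref{thm:kaleidoscope}).

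The mechanism is identifiability. If each of $L$ orthogonal factors is perturbed by a relative amount $L^{-1/2}$, their product typically moves by a constant amount. Each weight then has about $\sqrt L$ useful values, \emph{provided that distinct choices of weights do not lead to nearly the same product}. For one butterfly we deduce this from the property behind \cite{ZRG}, namely that each entry of the product comes from a single path. That argument stops at $L=\log_2N$. To go deeper, we separate the sparse factors by dense random rotations, which prevent collisions. These rotations are far too expensive to apply one vector at a time. However, all the tiles of the target can share them, and fast matrix multiplication then makes their cost negligible.

\subsection{Related work}

\paragraph{Butterfly structure}
The exact factorization algorithm of \cite{ZRG} has been followed by algorithms whose error is comparable to that of the best butterfly approximation \cite{LZRG,Persson}. Our question concerns the size of the best error itself. Circuits with few gates are known to embed in the kaleidoscope hierarchy \cite{Dao20}, and \cite[Section~1]{ZRG} places every matrix in level $2N+5$, after doubling the dimension. These statements are exact, so they cannot go below $N^2$ weights for general matrices. Certain butterfly matrices have much sparser factorizations than their defining one: Ye \cite[Theorems 14.1 and 14.2]{Ye}, building on 2026 work of OpenAI and of Alman, factorizes the Hadamard and Fourier matrices with $O(N\sqrt{\log N})$ nonzero entries. Theorem~\ref{thm:single} shows that no fixed supports give a comparable saving for the whole butterfly family, even approximately.

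\paragraph{Supports adapted to the target}
When the supports may depend on $\mat Z$, a saving of $\log N$ goes back to Lupanov \cite{Lupanov}. It is used for real matrices in linear computation coding \cite{MGB}, and Frerix and Bruna \cite{FB} show that $o(N^2/\log N)$ Givens rotations cannot approximate most unitary matrices. In these constructions the additional information is stored in the \emph{position} of each nonzero entry. That resource is absent when supports are fixed. We are not aware of an earlier choice of fixed supports with $o(N^2)$ weights that approximates all matrices to any constant error below one.

\paragraph{Depth and information per weight}
Deep \emph{nonlinear} networks can outperform dimension counts by extracting the digits of their weights \cite{BMM,Yarotsky}. A matrix product is affine in each weight, so this device is not available. The logarithm that we exploit is closer to the factor $\sqrt{\log L}$ in the maximum of a Gaussian form of degree $L$ on the sphere \cite{ABC}.

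\paragraph{Tools}
Lower bounds for polynomially parametrized families go back to Warren \cite{Warren}. Ours combines the dimension count of Shoup and Smolensky \cite{SS} with the usual tensor power argument for nearly orthogonal vectors (see \cite{Alon}). The upper bound, which is the main contribution, uses Sudakov's inequality, the comparison between Gaussian and orthogonal matrices of Marcus and Pisier \cite{MP}, Maurey's sampling argument \cite{Pisier}, and Strassen's algorithm \cite{Strassen}.

\subsection{Summary}
We prove the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} determines, up to absolute constants, the number of weights that fixed supports need to approximate all matrices, for every depth and every accuracy $\varepsilon\le1/2$. Corollary~\ref{cor:free} deduces the exact order of the price paid for fixing the supports.
\item Theorem~\ref{thm:kaleidoscope} determines the level of the kaleidoscope hierarchy that approximates all matrices, and shows that this hierarchy is optimal among all sparse factorizations.
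\item Proposition~\ref{prop:stable} is a global stability inequality for orthogonal butterfly factors. It implies that the butterfly family cannot be compressed by other fixed supports (Theorem~\ref{thm:single}).
\end{enumerate}

Section~\ref{sec:capacity} bounds the number of distinguishable products on given supports. Section~\ref{sec:main} constructs supports that meet this bound, and Section~\ref{sec:butterfly} treats butterflies. Section~\ref{sec:conclusion} states the limitations of the results. Three technical proofs are placed in the appendices.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The letter $c$ and the constants in $O,\Omega,\Theta$ are positive and absolute, and $c$ may change from one occurrence to the next. The Frobenius inner product and norm are $\ip\cdot\cdot$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm. For nonzero matrices,
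\[
\angle(\mat A,\mat B):=\arccos\frac{|\ip{\mat A}{\mat B}|}{\|\mat A\|_F\|\mat B\|_F}\in[0,\pi/2]
\]
is the angle between the complex lines that they span. It satisfies the triangle inequality. The set of real $k\times n$ matrices with orthonormal rows is $\mathrm{St}(k,n)$. On $\mathrm{St}(k,n)$ and on the groups $\mathrm O(n)$ and $\mathrm{SO}(n)$, ``uniform'' refers to the invariant probability measure. We often use $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$.

\section{Capacity of fixed-support matrix factorization}\label{sec:capacity}

We first make the problem precise and identify the obstruction to approximation.

\begin{definition}[Universal architecture]
An \emph{architecture} of \emph{depth} $L$ is a tuple $\mat S=(\mat S^{(1)},\dots,\mat S^{(L)})$ of binary matrices, where $\mat S^{(\ell)}$ has size $N_{\ell-1}\times N_\ell$ and $N_0=N_L=N$. The inner dimensions are arbitrary. Its number of weights is the total number of ones. Its set of products is
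\[
\mathcal P(\mat S):=\{\mat X^{(1)}\cdots\mat X^{(L)}\;:\;\mat X^{(\ell)}\in\C^{N_{\ell-1}\times N_\ell},\ \operatorname{supp}(\mat X^{(\ell)})\subseteq\operatorname{supp}(\mat S^{(\ell)})\}.
\]
A set $\mathcal A\subseteq\C^{N\times N}$ is \emph{$\varepsilon$-universal} if for every $\mat Z\in\C^{N\times N}$ there is $\mat A\in\mathcal A$ with $\|\mat Z-\mat A\|_F\le\varepsilon\|\mat Z\|_F$. We denote by $p(N,L,\varepsilon)$ the least number of weights of an architecture $\mat S$ of depth at most $L$ such that $\mathcal P(\mat S)$ is $\varepsilon$-universal.
\end{definition}

Every allowed entry is counted, including those whose value happens not to depend on the target. The next lemma says that a weight carries $O(\log L)$ bits at constant resolution. It involves neither the dimensions of the factors nor the magnitude of the weights.

\begin{lemma}\label{lem:capacity}
Let $\mat S$ have depth $L$ and $p$ weights, and let $0<\delta\le1$. If $\mathcal P(\mat S)$ contains $M$ nonzero matrices with pairwise angles at least $\delta$, then $\log M\le 2p\log(14L/\delta^2)$.
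\end{lemma}

\begin{proof}
Assume $M\ge2$, and normalize these matrices $\mat A_1,\dots,\mat A_M$ to unit Frobenius norm. Let $d:=\lceil2\log M/\delta^2\rceil\le4\log M/\delta^2$. The Gram matrix of the Kronecker powers $\mat A_i^{\otimes d}$ has unit diagonal, and its other entries have modulus at most $\cos^d\delta\le1/M$. It is strictly diagonally dominant, so these powers are linearly independent.

The power $(\mat X^{(1)}\cdots\mat X^{(L)})^{\otimes d}$ is a polynomial of degree $dL$ in the $p$ weights, and it takes its values in the span of its coefficients. Hence $M\le\binom{p+dL}{p}\le\big(e(1+dL/p)\big)^p$. With $u:=(\log M)/p$, this gives $e^u\le e(1+4uL/\delta^2)$. Since $\max(1,u)\le e^{u/2}$, we obtain $e^{u/2}\le e(1+4L/\delta^2)\le14L/\delta^2$.
\end{proof}

To show that a universal set contains many separated matrices, we use a standard estimate for spherical caps.

\begin{fact}\label{fact:cap}
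Let $d\ge2$, let $u$ be uniform on the unit sphere of $\R^d$, and let $v\in\R^d$ have norm at most one. For $0\le\psi\le\pi/2$, $\Prob(|\ip uv|\ge\cos\psi)\le\sin^{d-1}\psi$.
\end{fact}

Indeed, this probability is at most $\int_0^\psi\sin^{d-2}t\,dt\big/\int_0^{\pi/2}\sin^{d-2}s\,ds$, and the substitution $\sin t=\sin\psi\sin s$ satisfies $dt\le\sin\psi\,ds$.

\begin{lemma}\label{lem:packing}
Let $N\ge2$ and $0<\varepsilon\le1/2$. Every $\varepsilon$-universal set contains $M$ nonzero matrices with pairwise angles at least $\varepsilon/2$, where $\log M\ge cN^2\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Put $\varphi:=\arcsin\varepsilon\le\pi/6$ and $\psi:=5\varphi/2$. Take a maximal family of nonzero real $N\times N$ matrices with pairwise angles at least $\psi$, and let $M$ be its cardinality. Maximality and Fact~\ref{fact:cap} give $M\sin^{N^2-1}\psi\ge1$. As $\sin\psi\le\min\{5\varepsilon/2,\sin(5\pi/12)\}$, we have $\log(1/\sin\psi)\ge c\log(1/\varepsilon)$, which gives the bound on $M$. Each member of the family has a nonzero approximation in the universal set, at angle at most $\varphi$ from it. These approximations have pairwise angles at least $\psi-2\varphi\ge\varepsilon/2$.
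\end{proof}

\section{Universal approximation by deep sparse factors}\label{sec:main}

The central result of the paper is that the capacity allowed by Lemma~\ref{lem:capacity} can be used in full to approximate arbitrary matrices.

\subsection{Definition and properties of the deep codebook}

Let $T$ be a power of two that is at least a sufficiently large absolute constant $T_0$. It will be the depth, up to a constant factor. Set
\begin{equation}\label{eq:parameters}
n:=T^{40},\qquad k:=T^{39},\qquad b:=T^{36},\qquad h:=nbT\log T,\qquad M:=\lceil e^{h/300}\rceil.
\end{equation}
The target will be cut into tiles of size $k\times n$, and each tile will be compared with the following candidates.

\begin{definition}[Deep codebook]\label{def:codebook}
Draw the following matrices independently: $\mat F_0$ uniform in $\mathrm O(n)$; $\mat F_1,\dots,\mat F_T$ uniform in $\mathrm{SO}(n)$; and, for $a\in[M]$ and $t\in[T]$, an $n\times n$ block-diagonal matrix $\mat D_{a,t}$ with $n/b$ independent blocks uniform in $\mathrm O(b)$. With $\mat P:=[\,\mat I_k\ \ \mat 0\,]\in\mathrm{St}(k,n)$, the \emph{deep codebook} is the list of \emph{codewords}
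\begin{equation}\label{eq:codeword}
\mat U_a:=\mat P\,\mat F_T\mat D_{a,T}\cdots\mat F_1\mat D_{a,1}\,\mat F_0\in\mathrm{St}(k,n),\qquad a\in[M].
\end{equation}
\end{definition}

The dense matrices $\mat F_t$ are common to all codewords. The part specific to one codeword has $nbT$ weights, and $\log M$ is larger than this by a factor of order $\log T$. Nevertheless, the codewords can be told apart under a constant relative error. This is the identifiability property that we need, and it is proved in Appendix~\ref{app:separation}.

\begin{lemma}\label{lem:separation}
With probability at least $1/2$, $\|\mat U_a-\mat U_{a'}\|_F^2\ge k/2$ for all $a\ne a'$.
\end{lemma}

For $\mat V\in\mathrm{St}(k,n)$, let $\widehat{\mat V}$ be the codeword that maximizes $\ip{\mat V}{\mat U_a}$, with ties resolved in favor of the smallest index. It is only weakly correlated with $\mat V$, but on average it points exactly in the right direction.

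\begin{proposition}\label{prop:unbiased}
There is a number $\gamma\ge c\sqrt{\log T}/T$, depending only on $T$, such that $\E\,\widehat{\mat V}=\gamma\mat V$ for every $\mat V\in\mathrm{St}(k,n)$.
\end{proposition}

The proof is given in Section~\ref{sec:proof}.

\subsection{Tile-wise matrix factorization method}

Let $N\ge n^3$ be a power of two, and put
\[
K:=\lceil4/\gamma^2\rceil=O(T^2/\log T),\qquad m:=N^2/(nk).
\]
Algorithm~\ref{alg:halve} first orthonormalizes the rows of each of the $m$ tiles. This requires a dense $k\times k$ factor per tile, which is affordable because $k\ll n$. It then averages the codewords selected in $K$ independent codebooks. \emph{The same $K$ codebooks serve all the tiles.}

\begin{algorithm}[ht]
\caption{Halving the error for a real matrix of size $N\times N$.}\label{alg:halve}
\begin{algorithmic}[1]
\Procedure{Halve}{$\mat Z\in\R^{N\times N}$, $T$}
\State draw $K$ independent deep codebooks
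\For{each $k\times n$ tile $\mat Z_i$ of $\mat Z$, $i\in[m]$}
\State write $\mat Z_i=\mat C_i\mat V_i$ with $\mat C_i\in\R^{k\times k}$ and $\mat V_i\in\mathrm{St}(k,n)$, by an SVD
\State $\widehat{\mat V}_{i,r}\gets$ the codeword selected for $\mat V_i$ in codebook $r$, for each $r\in[K]$
\State $\mat A_i\gets\frac1{\gamma K}\,\mat C_i\sum_{r=1}^K\widehat{\mat V}_{i,r}$
\EndFor
\State \Return the matrix $\mat A$ with tiles $\mat A_i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Optimal number of weights}

Repeated on successive residuals, this method is optimal at every depth.

\begin{theorem}\label{thm:main}
Uniformly for integers $N,L\ge2$ and $0<\varepsilon\le1/2$,
\[
p(N,L,\varepsilon)=\Theta\Big(N^2\min\Big\{1,\frac{\log(1/\varepsilon)}{\log\min(L,N)}\Big\}\Big).
\]
\end{theorem}

In particular, at constant error, $o(N^2)$ weights suffice if and only if the depth tends to infinity. Before the proof, we show that the output of Algorithm~\ref{alg:halve} is a sparse product on fixed supports.

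\subsection{Complexity bounds}\label{sec:complexity}

The only difficulty lies in the dense matrices $\mat F_t$. We apply each of them to $n$ vectors at once, using a bounded-depth form of Strassen's algorithm. This form is standard, and appears for instance in \cite[proof of Lemma 15.2]{Ye}. Appendix~\ref{app:strassen} gives the proof for our parameters.

\begin{lemma}\label{lem:strassen}
There are $81$ supports, each with at most $T^{115}=n^2b/T$ rows, columns and nonzero entries, such that for every $\mat F\in\R^{n\times n}$ the matrix $\mat I_n\otimes\mat F$ is a product of $81$ factors on these supports.
\end{lemma}

\paragraph{Sparsity of the factors}
The output $\mat A$ is applied to a vector $x$ by the following factors.
\begin{enumerate}
\item One factor copies, for each pair $(i,r)\in[m]\times[K]$, the $n$ coordinates of $x$ that correspond to the columns of tile $i$. It has $Kmn$ weights.
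\item For each $t\in\{0,\dots,T\}$, the $m$ vectors attached to codebook $r$ are multiplied by the same matrix $\mat F_t$. As $n$ divides $m$, Lemma~\ref{lem:strassen} does this with $81$ factors, each having at most $Kmnb/T$ weights over all $r$.
\item These steps alternate, as in \eqref{eq:codeword}, with $T$ block-diagonal factors that hold the matrices $\mat D_{a,t}$ of the selected codewords. Each has $Kmnb$ weights.
\item One factor applies $\mat P$ and sums over $r$, with $Kmk$ weights.
\item One factor applies the matrices $\mat C_i/(\gamma K)$ and sums the tiles of each block row, with $mk^2$ weights.
\end{enumerate}
These supports depend only on $N$ and $T$. They define an architecture $\mat S_{N,T}$ of depth $82T+84\le100T$. Since $KbT=O(k/\log T)$, its number of weights is
\begin{equation}\label{eq:count}
O(KmnbT+mk^2)=O\Big(\frac{mnk}{\log T}+\frac{mnk}T\Big)=O\Big(\frac{N^2}{\log T}\Big).
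\end{equation}

\paragraph{Running time}
Given $\gamma$, selecting the codewords by exhaustive search takes $N^2\exp(O(T^{78}))$ real operations. For $T$ of order $(\log N)^{1/80}$ this is $N^{2+o(1)}$, and the saving in \eqref{eq:count} is of order $\log\log N$. At polynomial depth we claim existence only.

\subsection{Proof of optimality (Theorem~\ref{thm:main})}\label{sec:proof}

The proof has three steps. We establish Proposition~\ref{prop:unbiased}, deduce the upper bound from it, and obtain the lower bound from Section~\ref{sec:capacity}.

\subsubsection{The selected codeword is an unbiased estimate}

We use two facts about a $k\times n$ matrix $\mat G$ with independent standard Gaussian entries \cite[Theorems 7.3.1 and 7.4.1]{Vershynin}. The first is $\E\|\mat G\|\le\sqrt n+\sqrt k$. The second is Sudakov's inequality: if $M$ fixed matrices $\mat W_a$ have pairwise Frobenius distances at least $\delta$, then $\E\max_a\ip{\mat G}{\mat W_a}\ge c\,\delta\sqrt{\log M}$.

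\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
\emph{Direction of the mean.} Since $k<n$, the matrix $\mat P\mat F_T$ is uniform in $\mathrm{St}(k,n)$. Together with the uniformity of $\mat F_0$, this shows that the law of the list $(\mat U_a)_a$ is invariant under $\mat U\mapsto\mat Q\mat U\mat Q'$ for all $\mat Q\in\mathrm O(k)$ and $\mat Q'\in\mathrm O(n)$. By invariance on the right, it suffices to treat $\mat V=\mat P$.

If $\mat Q\mat P\mat Q'=\mat P$, this transformation preserves all the scores $\ip{\mat P}{\mat U_a}$, and hence the selected index. Therefore $\E\widehat{\mat P}=\mat Q(\E\widehat{\mat P})\mat Q'$. The choice $\mat Q=\mat I_k$, $\mat Q'=\operatorname{diag}(\mat I_k,-\mat I_{n-k})$ shows that the last $n-k$ columns of $\E\widehat{\mat P}$ vanish. The choice $\mat Q'=\operatorname{diag}(\mat Q^\top,\mat I_{n-k})$ shows that its first $k\times k$ block commutes with every $\mat Q\in\mathrm O(k)$, so this block is scalar. Thus $\E\widehat{\mat P}=\gamma\mat P$, where
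\[
\gamma k=\E\max_a\ip{\mat P}{\mat U_a}.
\]

\emph{Size of the mean.} Write $\mat U_a=\mat W_a\mat F_0$ and condition on the matrices $\mat W_a$, which are independent of $\mat F_0$. The function $f(\mat Y):=\max_a\ip{\mat Y}{\mat W_a}$ is convex and positively homogeneous. The conditional expectation of $\max_a\ip{\mat P}{\mat U_a}=f(\mat P\mat F_0^\top)$ is $\E f(\mat Y)$, with $\mat Y$ uniform in $\mathrm{St}(k,n)$. It is nonnegative, because $f(\mat Y)\ge\ip{\mat Y}{\mat W_1}$.

In the polar decomposition $\mat G=\mat H\mat Y$, the factor $\mat Y$ is uniform in $\mathrm{St}(k,n)$ and independent of $\mat H=(\mat G\mat G^\top)^{1/2}$. The symmetric matrix $\mat H/\|\mat H\|$ has its eigenvalues in $[-1,1]$, so it is a convex combination of orthogonal matrices $\mat Q_j$ that depend only on $\mat H$. Given $\mat H$, each $\mat Q_j\mat Y$ is uniform. By convexity,
\[
\E f(\mat G)\le\E\|\mat G\|\cdot\E f(\mat Y)\le2\sqrt n\;\E f(\mat Y).
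\]
The event of Lemma~\ref{lem:separation} depends only on the $\mat W_a$ and has probability at least $1/2$. On this event, Sudakov's inequality gives $\E f(\mat G)\ge c\sqrt{kh}$. Averaging over the $\mat W_a$ yields $\gamma k\ge c\sqrt{kh/n}$, that is, $\gamma\ge c\sqrt{h/(nk)}=c\sqrt{\log T}/T$.
\end{proof}

\subsubsection{The architecture is universal}

Consider one tile in Algorithm~\ref{alg:halve}. The $K$ matrices $\gamma^{-1}\mat C_i\widehat{\mat V}_{i,r}$ are independent, and by Proposition~\ref{prop:unbiased} they have mean $\mat Z_i$. Both $\mat V_i$ and $\widehat{\mat V}_{i,r}$ have orthonormal rows, so $\|\mat C_i\widehat{\mat V}_{i,r}\|_F=\|\mat C_i\|_F=\|\mat Z_i\|_F$. Consequently,
\[
\E\|\mat Z_i-\mat A_i\|_F^2\le\frac{\|\mat Z_i\|_F^2}{\gamma^2K}\le\frac14\|\mat Z_i\|_F^2.
\]
We sum over the tiles, which requires no independence between them. For every real $\mat Z$, some choice of the codebooks therefore gives
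\begin{equation}\label{eq:halve}
\mat A\in\mathcal P(\mat S_{N,T}),\qquad\|\mat Z-\mat A\|_F\le\tfrac12\|\mat Z\|_F.
\end{equation}

For a complex target, apply \eqref{eq:halve} to the real part, then to its residual, and so on, $\lceil\log_2(1/\varepsilon)\rceil$ times in all. Do the same for the imaginary part. This approximates $\mat Z$ to relative error $\varepsilon$ by a sum of $2\lceil\log_2(1/\varepsilon)\rceil$ elements of $\mathcal P(\mat S_{N,T})$. A sum of products of equal depth is a product of the same depth: place the leftmost factors side by side, stack the rightmost ones, and take direct sums of the others. By \eqref{eq:count}, we obtain an $\varepsilon$-universal architecture of depth at most $100T$ with $O(N^2\log(1/\varepsilon)/\log T)$ weights.

Now let $N,L\ge2$ be arbitrary, and put $\tau:=\min(L/100,N^{1/120})$. If $\tau\ge2T_0$, let $T$ be the largest power of two that is at most $\tau$. Then $\log T\ge c\log\min(L,N)$. We pad the target with zeros to the next power of two, apply the construction, and delete the added rows and columns. This gives
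\[
p(N,L,\varepsilon)=O\big(N^2\log(1/\varepsilon)/\log\min(L,N)\big).
\]
If $\tau<2T_0$, then $\min(L,N)$ is bounded, and the same estimate follows from $p(N,L,\varepsilon)\le N^2$. This last inequality always holds, by using one dense factor. The upper bound is proved.

\subsubsection{No architecture is sparser}

Consider an $\varepsilon$-universal architecture of depth at most $L$ with $p<N^2$ weights. None of its supports is empty, so its depth is at most $\min(L,N^2)$. Lemmas~\ref{lem:capacity} and~\ref{lem:packing} give
\[
cN^2\log(1/\varepsilon)\le2p\log\big(56\min(L,N^2)/\varepsilon^2\big)=O\big(p\max\{\log\min(L,N),\log(1/\varepsilon)\}\big).
\]
This is the claimed lower bound, and Theorem~\ref{thm:main} follows. \qed

\subsection{Relation with classical sparsity constraints}

Let $p_{\rm free}(N,\varepsilon)$ be the least $p$ for which the set of \emph{all} products with at most $p$ nonzero entries, with any supports and any depth, is $\varepsilon$-universal.

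\begin{corollary}\label{cor:free}
For $N\ge2$ and $0<\varepsilon\le1/2$, $p_{\rm free}(N,\varepsilon)=\Theta(p(N,N,\varepsilon))$. In particular, for $2\le L\le N$,
\[
\frac{p(N,L,1/2)}{p_{\rm free}(N,1/2)}=\Theta\Big(\frac{\log N}{\log L}\Big).
\]
\end{corollary}

\begin{proof}
Clearly $p:=p_{\rm free}(N,\varepsilon)\le p(N,N,\varepsilon)\le N^2$. After deleting unused inner indices, the supports of a nonzero product with at most $p$ nonzero entries are described by a list of $p$ triples (factor, row, column) in $[N^2]^3$, with repetitions allowed. There are thus at most $N^{6p}$ architectures to consider, each of depth at most $N^2$. By Lemmas~\ref{lem:capacity} and~\ref{lem:packing},
\[
cN^2\log(1/\varepsilon)\le6p\log N+2p\log(56N^2/\varepsilon^2).
\]
Hence $p\ge cN^2\min\{1,\log(1/\varepsilon)/\log N\}$, and Theorem~\ref{thm:main} gives both claims.
\end{proof}

At constant error, the two versions of problem \eqref{eq:smf} therefore have the same worst-case efficiency exactly when the fixed supports are allowed polynomial depth.

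\section{Optimality of the butterfly structure}\label{sec:butterfly}

In this section $N=2^J$ with $J\ge1$. As in \cite{ZRG}, a \emph{butterfly matrix} of size $N$ is a product $\mat X^{(1)}\cdots\mat X^{(J)}$ in which $\mat X^{(\ell)}$ is supported on
\begin{equation}\label{eq:butterfly}
\mat I_{2^{\ell-1}}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\mat I_{2^{J-\ell}}.
\end{equation}
Thus $\mat X^{(\ell)}$ consists of $N/2$ blocks of size $2\times2$, which couple the indices that differ only in their $\ell$-th binary digit. The class of butterfly matrices is $\mathcal B$. Level $W$ of the kaleidoscope hierarchy, written $(\BB)^W$, consists of the products of $W$ matrices of the form $\mat B_1\mat B_2^*$ with $\mat B_1,\mat B_2\in\mathcal B$. The class $\BB$ contains $\mathcal B$, and it contains every permutation matrix \cite{Benes,Dao20}.

\subsection{Approximation by the kaleidoscope hierarchy}

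As is usual for this hierarchy, we allow the dimension to grow by a constant factor. Let $W(N,\varepsilon)$ be the least $W$ such that the top-left $N\times N$ blocks of the matrices in $(\BB)^W$ of size $8N$ form an $\varepsilon$-universal set.

\begin{theorem}\label{thm:kaleidoscope}
Uniformly for $N=2^J$ and $0<\varepsilon\le1/2$,
\[
W(N,\varepsilon)=\Theta\Big(\frac N{\log N}\min\Big\{1,\frac{\log(1/\varepsilon)}{\log N}\Big\}\Big).
\]
\end{theorem}

Level $W$ has $\Theta(WN\log N)$ weights. By Corollary~\ref{cor:free}, the hierarchy is therefore within a constant factor of the best possible sparse factorizations in the worst case, even those with adapted supports.

The proof implements Algorithm~\ref{alg:halve} with two kinds of operations, whose costs are established in Appendix~\ref{app:steps}. The second kind accounts for almost all the weights, so it must be realized without any logarithmic loss.

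\begin{lemma}\label{lem:steps}
Let $N'$ and $b$ be powers of two with $2\le b\le N'/2$.
\begin{enumerate}
\item[(i)] \emph{Sparse step.} Every $N'\times N'$ matrix with at most $N'$ nonzero entries lies in $(\BB)^{O(\log N')}$.
\item[(ii)] \emph{Block step.} Let $u_1,u_1',u_2,u_2',\dots$ be disjoint groups of $b$ coordinates of $\C^{N'}$, and let $\mat D_j\in\C^{b\times b}$. The map that performs all the updates $u_j'\gets u_j'+\mat D_ju_j$ and fixes the other coordinates lies in $(\BB)^{O(b/\log b)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kaleidoscope}]
The lower bound follows from Theorem~\ref{thm:main} and the count of weights above. One block step with $b=N$, followed by a permutation, represents any matrix exactly. Hence $W(N,\varepsilon)=O(N/\log N)$, which also settles the case of bounded $N$. It remains to prove the bound $O(N\log(1/\varepsilon)/\log^2N)$ for large $N$.

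Let $T$ be the largest power of two that is at most $N^{1/120}$, and use the parameters \eqref{eq:parameters}. Among the $8N$ coordinates we reserve six registers of length $N$: the input $x$, the output $y$, an accumulator, two work registers $w,w'$, and a scratch register. All but $x$ are initially zero. One sparse step can keep or erase each coordinate of these registers and use $N$ further nonzero entries. We call \emph{cost} the number of elements of $\BB$ that are used, and we show that $y\gets y+\mat Ax$ has cost $O(N/\log^2N)$ for every output $\mat A$ of Algorithm~\ref{alg:halve}.

View $w$ as $N/n$ vectors of length $n$. We need two operations on them.
\begin{itemize}
\item Each vector is multiplied by its own block-diagonal matrix $\mat D_{a,t}$. A block step writes the results to $w'$, and a sparse step moves them to $w$ and erases $w'$. The cost is $O(b/\log b)$.
\item All the vectors are multiplied by one matrix $\mat F_t$. They form $N/n^2$ batches of $n$ vectors. By Lemma~\ref{lem:strassen}, $81$ sparse steps treat $N/T^{115}$ batches, keeping the intermediate values in the scratch register. We need $T^{115}/n^2=b/T$ such passes. The cost is $O((b/T)\log N)=O(b/\log b)$.
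\end{itemize}

Split the $m$ tiles into $N/k$ groups of $N/n$ tiles, and treat the groups in turn. For each $r\in[K]$, copy the relevant parts of $x$ to $w$, apply the $2T+1$ square factors of the selected codewords, and add the first $k$ coordinates of each result to the accumulator. This costs $O(KTb/\log b)$ per group. Then add to $y$ the images of the accumulated vectors under the matrices $\mat C_i/(\gamma K)$, and erase the accumulator. This involves $Nk^2/n$ nonzero entries, hence $O(k^2/n)$ sparse steps. Since $KTb=O(k/\log T)$, the total cost is
\[
\frac Nk\cdot O\Big(\frac k{\log T\log b}+\frac{k^2}n\log N\Big)=O\Big(\frac N{\log^2N}+\frac{N\log N}T\Big)=O\Big(\frac N{\log^2N}\Big).
\]
We do this for each of the $2\lceil\log_2(1/\varepsilon)\rceil$ terms obtained from \eqref{eq:halve}, absorbing the imaginary unit into the $\mat C_i$ where needed. A last permutation moves $y$ to the first $N$ coordinates.
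\end{proof}

\subsection{Stability and incompressibility of a single butterfly}

One butterfly already meets the bound of Lemma~\ref{lem:capacity}, with no dense rotations. Let $G$ index its $\nu:=NJ/2$ blocks. For $\theta\in[0,\pi/2]^G$, let $\mat B(\theta)$ be the orthogonal butterfly matrix whose block $g$ is the rotation of angle $\theta_g$. The following inequality is a quantitative form of the identifiability theorem of \cite{ZRG} for this family.

\begin{proposition}\label{prop:stable}
For all $\theta,\theta'\in[0,\pi/2]^G$,
\begin{equation}\label{eq:overlap}
0\le\frac1N\ip{\mat B(\theta)}{\mat B(\theta')}\le\frac1\nu\sum_{g\in G}\cos^J(\theta_g-\theta_g').
\end{equation}
In particular, $\|\mat B(\theta)-\mat B(\theta')\|_F^2\ge\sum_g\min\{(\theta_g-\theta_g')^2,1/J\}$.
\end{proposition}

\begin{proof}
The product of the binary matrices \eqref{eq:butterfly} is the all-ones matrix, so each entry of a butterfly matrix is a single product of $J$ weights. Hence the entrywise product of $\mat B(\theta)$ and $\mat B(\theta')$ is the butterfly matrix with blocks
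\[
\begin{pmatrix}\cos\theta_g\cos\theta_g'&\sin\theta_g\sin\theta_g'\\ \sin\theta_g\sin\theta_g'&\cos\theta_g\cos\theta_g'\end{pmatrix}.
\]
Each block is $\kappa_g:=\cos(\theta_g-\theta_g')\ge0$ times a doubly stochastic matrix. Start at a uniform index and cross the $J$ factors with these transition probabilities. The block $g_\ell$ visited in factor $\ell$ is uniform among the $N/2$ blocks of that factor. Summing all the entries and using the inequality of arithmetic and geometric means,
\[
\frac1N\ip{\mat B(\theta)}{\mat B(\theta')}=\E\prod_{\ell=1}^J\kappa_{g_\ell}\le\frac1J\sum_{\ell=1}^J\E\,\kappa_{g_\ell}^J=\frac1\nu\sum_g\kappa_g^J.
\]
The squared distance is therefore at least $\frac4J\sum_g(1-\kappa_g^J)$. The last claim follows from $1-e^{-s/2}\ge\frac14\min(s,1)$ with $s=J(\theta_g-\theta_g')^2$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $\mat S$ be an architecture of any depth with $p$ weights. Suppose that every $\mat B(\theta)$ is within relative Frobenius error $1/2$ of an element of $\mathcal P(\mat S)$. Then $p\ge(1/32-o(1))N\log_2N$ as $N\to\infty$.
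\end{theorem}

\begin{proof}
Fix $\theta$ and draw $\theta'$ uniformly. The variables $\xi_g:=\cos^J(\theta_g-\theta_g')\in[0,1]$ are independent, and $\E\xi_g\le\frac2\pi\int_\R e^{-Jt^2/2}dt=\sqrt{8/(\pi J)}$. By convexity, $\E J^{\xi_g/2}\le1+\sqrt J\,\E\xi_g\le e$. Markov's inequality and \eqref{eq:overlap} give
\[
\Prob\big(\ip{\mat B(\theta)}{\mat B(\theta')}>N/4\big)\le e^\nu J^{-\nu/8}.
\]
A maximal family of matrices $\mat B(\theta)$ with pairwise inner products at most $N/4$ thus has at least $e^{-\nu}J^{\nu/8}$ members. Their approximations in $\mathcal P(\mat S)$ have pairwise angles at least $\arccos(1/4)-\pi/3>1/4$.

By the Eckart--Young theorem, these approximations have rank at least $3N/4$. Every support of $\mat S$ therefore has at least $3N/4$ entries. We may assume $p\le NJ$, and then the depth is at most $4J/3$. Lemma~\ref{lem:capacity} yields $\frac{NJ}2\big(\frac18\log J-1\big)\le2p\log(300J)$, as required.
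\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case approximation power of sparse factorizations with fixed supports. Depth $L$ saves a factor of order $\log\min(L,N)$ on every matrix, no larger saving is possible in the worst case, and products of butterflies achieve the full saving. Three questions remain open.

\paragraph{Constants}
The results are asymptotic. The construction assumes $N\ge T^{120}$ with $T$ large, so it gives no saving at practical sizes, and we report no experiments. The exponents were not optimized. A proof of Lemma~\ref{lem:separation} with Hadamard matrices or butterfly factors in place of the dense rotations could remove the need for fast matrix multiplication.

\paragraph{Finding the factors}
A saving of order $\log\log N$ can be found in time $N^{2+o(1)}$. We do not know whether the full saving of order $\log N$ can be found in polynomial time, nor whether gradient descent obtains any unbounded saving.

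\paragraph{Operator norm}
Our guarantees concern the Frobenius norm, as in \eqref{eq:smf}. An analogue in operator norm would require controlling the correlations between the errors of tiles that share a codebook.

\appendix

\section{Proof of Lemma~\ref{lem:separation}}\label{app:separation}

We use concentration on products of rotation groups.

\begin{theorem}[{\cite[Theorem 5.17]{Meckes}}]\label{thm:concentration}
Let $f:\mathrm{SO}(n)^T\to\R$ be $\Lambda$-Lipschitz for the distance $(\sum_t\|\mat F_t-\mat F_t'\|_F^2)^{1/2}$. For independent uniform arguments and $s>0$,
\[
\Prob(f\ge\E f+s)\le\exp\big(-(n-2)s^2/(24\Lambda^2)\big).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
Fix $a\ne a'$ and put $f:=\ip{\mat U_a}{\mat U_{a'}}$, which does not depend on $\mat F_0$. Since $\|\mat U_a-\mat U_{a'}\|_F^2=2k-2f$, we must bound $\Prob(f>3k/4)$. Define the independent variables
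\[
\tau_t:=\tfrac1n\operatorname{tr}(\mat D_{a,t}\mat D_{a',t}^\top)\in[-1,1],\qquad t\in[T].
\]

\emph{Step 1: averaging over the dense rotations.} For $\mat F$ uniform in $\mathrm{SO}(n)$, $n\ge3$, and any fixed $\mat X$, we have $\E\,\mat F\mat X\mat F^\top=\frac1n\operatorname{tr}(\mat X)\,\mat I_n$. Condition on the block-diagonal matrices, and integrate $f=\operatorname{tr}(\mat U_a\mat U_{a'}^\top)$ over $\mat F_1$, then $\mat F_2$, and so on. The conditional mean of $f$ is $k\prod_t\tau_t$.

Replacing $(\mat F_t)_t$ by $(\mat F_t')_t$ moves each codeword by at most $\sum_t\|\mat F_t-\mat F_t'\|_F$, and codewords have Frobenius norm $\sqrt k$. Hence $f$ is $2\sqrt{kT}$-Lipschitz. By Theorem~\ref{thm:concentration},
\begin{equation}\label{eq:step1}
\Prob\Big(f\ge k\prod_t\tau_t+\frac k4\Big)\le\exp\Big(-\frac{(n-2)k}{1536\,T}\Big)\le e^{-h/100}.
\end{equation}
The last inequality holds for $T\ge T_0$, because $nk/T=T^{78}$ and $h=T^{77}\log T$.

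\emph{Step 2: one pair of block-diagonal factors.} The matrix $\mat O:=\mat D_{a,t}\mat D_{a',t}^\top$ has independent blocks uniform in $\mathrm O(b)$. Suppose that $|\tau_t|>1-2/T$. Then $\sum_j(1-|\mat O_{jj}|)<2n/T$, so fewer than $n/4$ indices $j$ satisfy $1-|\mat O_{jj}|\ge8/T$. Among the $n/2$ indices that lie in the first half of their block, at least $n/4$ therefore satisfy
\begin{equation}\label{eq:column}
\mat O_{jj}^2\ge1-16/T.
\end{equation}
For such an index $j$, given all the previous columns, column $j$ is uniform on the unit sphere of a subspace of dimension at least $b/2+1$. We apply Fact~\ref{fact:cap} in this subspace, to the projection of the $j$-th coordinate vector. It shows that \eqref{eq:column} has conditional probability at most $(16/T)^{b/4}$. A union bound over the sets of $n/4$ indices gives, for $T\ge256$,
\[
q:=\Prob(|\tau_t|>1-2/T)\le2^{n/2}(16/T)^{nb/16}\le2^{n/2}\,T^{-nb/32}.
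\]

\emph{Step 3: all the factors.} Since $(1-2/T)^{T/2}\le1/e$, the inequality $\prod_t\tau_t>1/2$ forces $|\tau_t|>1-2/T$ for at least $T/2$ values of $t$. By independence,
\begin{equation}\label{eq:step3}
\Prob\Big(\prod_t\tau_t>\frac12\Big)\le2^Tq^{T/2}\le2^{T+nT/4}e^{-h/64}\le e^{-h/100}.
\end{equation}

By \eqref{eq:step1} and \eqref{eq:step3}, $\Prob(f>3k/4)\le2e^{-h/100}$. There are at most $M^2/2\le2e^{2h/300}$ pairs of codewords. The probability that some pair has squared distance less than $k/2$ is thus at most $4e^{-h/300}\le1/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:strassen}}\label{app:strassen}

\begin{proof}
Strassen's identities \cite{Strassen} provide matrices $\mat E_1,\mat E_2\in\mathbb Z^{7\times4}$ and $\mat E_3\in\mathbb Z^{4\times7}$ such that
\[
\operatorname{vec}(\mat F\mat X)=\mat E_3\operatorname{diag}(\mat E_1\operatorname{vec}\mat F)\,\mat E_2\operatorname{vec}\mat X
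\]
for all $2\times2$ matrices $\mat F,\mat X$. Write $T=2^u$ and $n=2^r$, so that $r=40u$. By bilinearity, the same identity holds for $n\times n$ matrices with each $\mat E_j$ replaced by $\mat E_j^{\otimes r}$, after a fixed reordering of the entries. The map $\mat X\mapsto\mat F\mat X$ has matrix $\mat I_n\otimes\mat F$. Up to fixed permutations of its rows and columns, it therefore equals $\mat E_3^{\otimes r}\,\boldsymbol\Delta\,\mat E_2^{\otimes r}$, where only the diagonal matrix $\boldsymbol\Delta$, of size $7^r$, depends on $\mat F$.

Each of the two Kronecker powers is a product of $40$ matrices of the form $\mat I\otimes\mat E_j^{\otimes u}\otimes\mat I$. The number of rows, of columns and of nonzero entries of such a matrix is at most
\[
7^{r-u}\,28^u=7^rT^2=T^{40\log_27+2}\le T^{115}.
\]
The same bound holds for $\boldsymbol\Delta$. The permutations are absorbed in the two outer factors.
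\end{proof}

\section{Proof of Lemma~\ref{lem:steps}}\label{app:steps}

\begin{proof}
(i) A sharper statement is proved in \cite{Dao20}, but the following argument suffices. First erase the inputs that correspond to zero columns. Next create one copy of input $j$ for each nonzero entry of column $j$, by doubling the number of copies in each round until it is reached. Free coordinates are available, because at most $N'$ copies are needed in all. Multiply each copy by its entry, add in pairs the copies that belong to the same row while erasing one of each pair, and permute the results. There are $O(\log N')$ rounds. Up to permutations, each is block-diagonal with $2\times2$ blocks, so it lies in $(\BB)^3$.

(ii) Write $2b=2^\beta$. After a permutation, each pair $(u_j,u_j')$ occupies an aligned range of $2^\beta$ consecutive coordinates. A block-diagonal matrix whose blocks are butterfly matrices of size $2^\beta$ is a butterfly matrix of size $N'$. It is thus enough to realize one update $u'\gets u'+\mat Du$, up to a final permutation, by $\lceil(2^\beta-1)/\beta\rceil$ butterfly matrices of size $2^\beta$. In such a product, the successive factors act on the $\beta$ binary digits of the index in cyclic order. We number the digits so that the factor applied at time $t=0,1,\dots$ acts on digit $t\bmod\beta$.

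We use a maximal-length shift register to make every two variables meet. Let $\alpha$ generate the multiplicative group of $\mathbb F_{2^\beta}$, let $\lambda:\mathbb F_{2^\beta}\to\mathbb F_2$ be a nonzero linear form, and put $s_i(z):=\lambda(\alpha^iz)$. For every $t$, the map $z\mapsto(s_t(z),\dots,s_{t+\beta-1}(z))$ is a linear bijection onto $\mathbb F_2^\beta$, because $\alpha^t,\dots,\alpha^{t+\beta-1}$ is a basis. We use this bijection for $t=0$ to label the $2^\beta$ variables of $(u,u')$ by field elements. We maintain the following invariant: before time $t$, variable $z$ is stored at the index whose digit $i\bmod\beta$ is $s_i(z)$, for $t\le i<t+\beta$.

The minimal polynomial of $\alpha$ has constant term one, so
\[
s_{t+\beta}=s_t+\sum_{i=1}^{\beta-1}c_is_{t+i}
\]
for some $c_i\in\mathbb F_2$. Passing from time $t$ to time $t+1$ thus flips digit $t\bmod\beta$ or not, according to the other digits. This is done by taking each $2\times2$ block of the factor to be a swap or the identity.

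Two variables share a block at time $t$ exactly when their labels differ by the unique nonzero $v_t$ with $s_{t+1}(v_t)=\dots=s_{t+\beta-1}(v_t)=0$. We have $v_t=\alpha^{-t}v_0$, so every pair of variables shares a block exactly once during the times $0,\dots,2^\beta-2$. When the $j$-th variable of $u$ meets the $i$-th variable of $u'$, we let the block add $\mat D_{ij}$ times the former to the latter, before the possible swap. The variables of $u$ are never modified, so these additions perform $u'\gets u'+\mat Du$. The remaining factors of the last butterfly are set to the identity.
\end{proof}

\end{document}
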